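# The Limit of the Laguerre Estimator of a Boundary under Symmetric Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens, Simar and Van Keilegom (2020) estimate the boundary $\tau$ in the model $Y=\tau+Z+\varepsilon$, with $Z\ge0$ and $\varepsilon$ independent and symmetric, by a penalized fit of a squared Laguerre series of order $m$. We determine what their estimator estimates when $m$ grows. We assume that $Z$ has an exponential moment, that $\varepsilon$ has finite variance, that the frequency window is fixed, and that the penalty parameter satisfies $\alpha\to0$ and $n\alpha\to\infty$, with $m$ at least a power of $1/\alpha$. Unless the estimate diverges, the procedure selects, among the laws on $[0,\infty)$ sharing the odd cumulants of $Z$ of order three and higher, those closest to the standard exponential in Hellinger distance. Consistency therefore depends on the unit of measurement. If $Z$ is exponential with rate $\beta$, the estimator is consistent if and only if $\beta\le\sqrt2$. This is a case of an exact criterion for a nonparametric class of decreasing densities. If $E(Z)\le1/5$, the estimator is inconsistent whatever the shape of the law of $Z$, and its asymptotic bias tends to $-1.278\ldots$ as $E(Z)\to0$. If $Z$ has a bounded non-increasing density that is not a lattice step function, the estimator is consistent in all sufficiently small units. A different penalty removes the dependence of the limit on the unit.

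**Key Words:** Boundary estimation; Hellinger affinity; Laguerre polynomials; phase function; renewal measure; sieve estimation; stochastic frontier.

## 1 Introduction

This paper studies the large sample behavior of an estimator of the lower endpoint of a variable measured with symmetric noise of unknown law. The model is $Y=\tau+Z+\varepsilon$, where $\tau$ is the endpoint, $Z\ge0$, and $\varepsilon$ is independent of $Z$. In frontier analysis $\tau$ is a minimal cost and $Z$ an inefficiency. Aigner et al. (1977) specify both laws parametrically, Goldenshluger and Tsybakov (2004) take the error law as known, Hall and Simar (2002) let its variance shrink, and Kneip et al. (2015) take it normal with unknown variance. Florens, Simar and Van Keilegom (2020), hereafter FSVK, require only symmetry. Following Delaigle and Hall (2016), they use the phase of the characteristic function, which determines the odd cumulants of $Z$ of order three and higher. They match this phase with a squared Laguerre series of order $m$, under a ridge penalty on the coefficients.

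The theory in FSVK keeps $m$ fixed and supposes that the true density lies in the family. The appeal of the family, however, is that it approximates every density as $m\to\infty$, and in that limit the odd cumulants no longer determine $\tau$. FSVK point out this tension in their conclusion and leave it open. We ask which boundary the estimator chooses when the data cannot choose, and when that choice is the true one.

The ridge penalty turns out to act as an identifying assumption. It equals $\rho^{-2}-1$, where $\rho$ is a signed version of the Hellinger affinity between the fitted density and $e^{-z}$. Under the moment and tuning conditions listed in the abstract, and unless it diverges, the estimator maximizes this affinity over all laws with the observed odd cumulants (Theorem 3.1). As $e^{-z}$ has a fixed scale, the maximizer depends on the unit in which $Y$ is recorded.

Our main results concern this maximization problem. Let $Z$ have a bounded non-increasing density $g_0$ that is not a lattice step function. Then consistency requires

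$$\int_0^\infty\sqrt{g_0(z)/g_0(0)}\;e^{-z/2}\,dz\ \ge\ 2(\sqrt2-1).$$

The inequality is also sufficient when $g_0$ is log-convex and $e^zg_0(z)$ is monotone (Theorem 4.2). For an exponential law it says that the rate is at most $\sqrt2$. Without log-convexity or monotonicity of $e^zg_0$, consistency still holds in all sufficiently small units (Theorem 4.3). In the other direction, every law with an exponential moment and mean at most $1/5$ leads to an inconsistent estimator (Theorem 4.1).

The principle that a vanishing penalty selects a solution of minimal penalty is well known. See Engl et al. (1989) for nonlinear inverse problems, and Chen and Pouzo (2012) and Chen et al. (2011) for sieve estimators. Kreiss and Van Keilegom (2022) study Laguerre sieves of growing order in a likelihood problem. The usual closedness and continuity hypotheses are not available here: the density is quadratic in the parameter, mass can escape to infinity, and the criterion is discontinuous where the fitted characteristic function has a real zero.

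Our maximization is over the independent symmetrizers of $-Z$ that live on a half-line. Minimization of variance or entropy over symmetrizers has been studied by Kagan et al. (1999), Madiman and Pollard (2026) and, for exponential and geometric laws, Li (2026). We borrow from the first of these papers the idea of proving optimality with an explicit dual function. To our knowledge, neither the limit of the FSVK estimator nor the maximization problem behind it has been considered before.

Section 2 describes the laws that the phase cannot distinguish, and Section 3 gives the limit of the estimator. Section 4 contains the criteria for consistency, with examples. A modified penalty is proposed in Section 5, and Section 6 lists open questions. Appendix A contains the main proofs and Appendix B the approximation result on which they rest.

## 2 Identifiability of the model

We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $Y=\tau_0+Z+\varepsilon$, and assume:

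**(C1)** The support of $Z$ starts at $0$, and $E(e^{aZ})<\infty$ for some $a>0$. The error $\varepsilon$ is independent of $Z$, symmetric around zero, and has finite variance.

The variable $Z$ need not have a density. When it has one, we call it $g_0$. For a finite measure $\mu$ we write $|\mu|$ for its mass and $\psi_\mu(t)=\int e^{itz}\mu(dz)$, and we use the same notation for variables and densities.

Let $\mathcal C$ be the set of probability laws $\mu$ on $[0,\infty)$ such that, for $Z'\sim\mu$ independent of $Z$, the difference $Z'-Z$ is symmetric around some point $c=c(\mu)$. The set $\mathcal C$ contains the law of $Z$, and it is stable under convolution with symmetric laws carried by $[0,h]$. Membership in $\mathcal C$ is the special case of the equation

$$\psi_\mu(t)\psi_Z(-t)=\psi_{\mu'}(-t)\psi_Z(t)\tag{2.1}$$

in which $\mu'$ is the law of $Z'-2c$. It is enough to check this equation near the origin.

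**Lemma 2.1** *Assume (C1). Let $\mu$ and $\mu'$ be finite measures on $[0,\infty)$ and on $\mathbb R$ respectively, satisfying (2.1) in a neighborhood of $0$. Then (2.1) holds on $\mathbb R$, and $\int e^{az}\mu'(dz)<\infty$ for some $a>0$.*

**Proof.** Split $\mu'$ into its restrictions $\mu'_+$ to $[0,\infty)$ and $\mu'_-$ to $(-\infty,0)$. For small real $t$,

$$\psi_{\mu'_+}(-t)=\psi_\mu(t)\psi_Z(-t)/\psi_Z(t)-\psi_{\mu'_-}(-t).$$

The left side is analytic in the lower half-plane, the right side is analytic in a small upper half-disc, and both are continuous up to the real axis. By Morera's theorem $\psi_{\mu'_+}$ is analytic at $0$, so $\mu'_+$ has an exponential moment (Lukacs, 1960, Chapter 7). Both sides of (2.1) are then analytic in a strip $0<\Im t<a$ and continuous up to the real axis. They agree on an interval of that axis, hence everywhere. □

Thus $\mathcal C$ consists of the laws on $[0,\infty)$ that have an exponential moment and the same odd cumulants as $Z$ from order three on, and $c(\mu)=E(Z')-E(Z)$. A statistician who adopts $\mu$ as the law of $Z$ reports the boundary $\tau_0-c(\mu)$.

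To describe limits in which mass escapes, let $\mathcal C_\infty$ be the set of measures $\mu$ on $[0,\infty)$ with $|\mu|\le1/2$ that satisfy (2.1) for some finite measure $\mu'$.

These sets can be described concretely under a shape condition.

**(M)** The density $g_0$ is non-increasing and right-continuous on $[0,\infty)$, with $\gamma=g_0(0)<\infty$. It is not a step function whose jumps all lie in one lattice $d\mathbb N$.

The excluded laws are sums of a lattice variable and an independent uniform variable, so they are symmetric decomposable in the sense of FSVK. Under (M) we have $g_0=\gamma S$ on $[0,\infty)$, where $S(z)=P(V>z)$ for a positive variable $V$ with non-arithmetic law $\nu$ and mean $1/\gamma$. Let $U=\sum_{j\ge0}\nu^{*j}$ be its renewal measure.

**Lemma 2.2** *Assume (C1) and (M), and let $\mu\in\mathcal C\cup\mathcal C_\infty$. Then $U*\mu$ has a density $\gamma F$ with $0\le F\le|\mu|$, and $\mu$ has the density*

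$$f=\gamma(F-\nu*F)\le\gamma|\mu|.\tag{2.2}$$

*If $\mu\in\mathcal C$ and $c=c(\mu)$, then $F(z)+F(2c-z)=1$ almost everywhere. In particular $c\ge0$, $F=1$ on $(2c,\infty)$, $\int_0^{2c}F=c$, and $c=0$ only when $f=g_0$.*

For exponential $Z$ and $\mu\in\mathcal C$, the bound $f\le\gamma$ is Corollary 2.4 of Li (2026). The recovery of one-sided signals from their phase is also a classical theme in signal processing (Hayes et al., 1980). What we need below is the representation (2.2).

## 3 Estimation of the model

### 3.1 Methodology

We recall the estimator of FSVK. Let $v_k$ be the orthonormal Laguerre polynomials with positive leading coefficients. The functions $\ell_k(z)=v_k(z)e^{-z/2}$ form an orthonormal basis of $L^2(0,\infty)$, with $\ell_0(z)=e^{-z/2}$. For $\lambda\in\mathbb R^m$ put

$$u_\lambda=\frac{\ell_0+\sum_{k=1}^m\lambda_k\ell_k}{\sqrt{1+\|\lambda\|^2}},\qquad g_\lambda=u_\lambda^2 .$$

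Let $\psi_\lambda$ and $a(\lambda)$ be the characteristic function and the mean of $g_\lambda$. The function $\psi_\lambda$ is rational. With $\hat\psi_Y$ the empirical characteristic function, define

$$T_\lambda=\Im\frac{\psi_\lambda'}{\psi_\lambda}-a(\lambda),\qquad T_0=\Im\frac{\psi_Z'}{\psi_Z}-E(Z),\qquad \hat T=\Im\frac{\hat\psi_Y'}{\hat\psi_Y}-\overline Y .$$

Write $\|v\|_w^2=\int v^2w$ for a weight function $w$. Let $\hat\lambda$ be any measurable choice in $\mathbb R^m$ that minimizes

$$\|\hat T-T_\lambda\|_w^2+\alpha\|\lambda\|^2\tag{3.1}$$

up to an error $1/n$. The estimators are $\hat g=g_{\hat\lambda}$ and $\hat\tau=\overline Y-a(\hat\lambda)$. Our conditions on the tuning are the following.

**(C2)** The weight $w\ge0$ is fixed and bounded. It vanishes outside an interval $[-t_0,t_0]$ on which $\psi_Y$ has no zero, and it is bounded away from zero on some interval $[-t_1,t_1]$.

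**(C3)** $\alpha\to0$, $n\alpha\to\infty$, and $m\ge\alpha^{-\delta}$ for some $\delta>0$.

The window may be arbitrarily short and $\delta$ arbitrarily small. There is no upper bound on $m$.

### 3.2 Asymptotic properties

For a measure $\mu$ on $[0,\infty)$ whose absolutely continuous part has density $f$, let

$$\rho(\mu)=\rho(f)=\int_0^\infty\sqrt{f(z)}\,e^{-z/2}\,dz\ \le\ |\mu|^{1/2}.$$

This is the Hellinger affinity with the standard exponential law. It is linked to the penalty by

$$(1+\|\lambda\|^2)^{-1/2}=\langle u_\lambda,\ell_0\rangle\le\rho(g_\lambda).\tag{3.2}$$

Define

$$\rho^*=\sup_{\mathcal C}\rho>0,\qquad\mathcal M=\{\mu\in\mathcal C:\rho(\mu)=\rho^*\},\qquad\rho_\infty=\sup_{\mathcal C_\infty}\rho\le2^{-1/2}.$$

These objects depend on the law of $Z$ alone. Every element of $\mathcal M$ has a density (Lemma A.2), so we may set

$$D_n=\inf_{f\in\mathcal M}\Big\{|\hat\tau-\tau_0+c(f)|+\|\hat g-f\|_{L^1}\Big\},\qquad\inf\emptyset=\infty .$$

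**Theorem 3.1** *Assume (C1)–(C3).*

*(i) For all $K,\eta>0$, $P(\hat\tau\ge\tau_0-K,\ D_n>\eta)\to0$.*

*(ii) If $\rho^*>\rho_\infty$, and in particular if $\rho^*>2^{-1/2}$, then $\mathcal M$ is non-empty and $D_n\to_P0$.*

We call the estimator *consistent* if $\hat\tau\to_P\tau_0$ and $\|\hat g-g_0\|_{L^1}\to_P0$. We call it *biased downwards* if $P(\hat\tau<\tau_0-b)\to1$ for some $b>0$.

**Corollary 3.2** *Assume (C1)–(C3). If $\mathcal M=\{g_0\}$ and $\rho(g_0)>\rho_\infty$, the estimator is consistent. If $\mathcal M$ has no element with $c\le0$, it is biased downwards.*

## 4 The role of the unit of measurement

### 4.1 Small inefficiencies

Let $c_*=1.2784\ldots$ be the root of $c=1+e^{-c}$.

**Theorem 4.1** *Assume (C1)–(C3).*

*(i) If $E(Z)\le1/5$, then $D_n\to_P0$ and the estimator is biased downwards.*

*(ii) If $Z\equiv0$, then $\hat\tau\to_P\tau_0-c_*$.*

*(iii) As $E(Z)\to0$, $\sup_{f\in\mathcal M}|c(f)-c_*|\to0$, uniformly over the laws satisfying (C1).*

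So when all firms are efficient, the procedure reports a mean inefficiency of $1.278$ units, whatever the unit. When $Y$ is a logarithmic cost, part (i) applies as soon as mean inefficiency is at most $0.2$.

### 4.2 Decreasing densities

Under (M), put

$$I=\frac{\rho(g_0)}{\sqrt{g_0(0)}}=\int_0^\infty\sqrt{S(z)}\,e^{-z/2}dz .$$

**Theorem 4.2** *Assume (C1)–(C3) and (M).*

*(i) If $I<2(\sqrt2-1)$, the estimator is biased downwards. This is the case whenever $g_0(0)>(3+2\sqrt2)/4\approx1.457$.*

*(ii) Suppose either that $e^zg_0(z)$ is non-decreasing, or that it is non-increasing and $g_0$ is positive and log-convex on $[0,\infty)$. Then the estimator is consistent if and only if $I\ge2(\sqrt2-1)$.*

Part (ii) covers, for instance, every bounded mixture of exponential densities with rates at least one.

Multiplying the data by $s$ replaces $g_0(0)$ by $g_0(0)/s$. By part (i), every density satisfying (M) therefore gives an inconsistent estimator when the unit is large enough. For small units the opposite holds.

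**Theorem 4.3** *Assume (C1) and (M). There is an $s_0$, depending only on $g_0$, such that for every $s\ge s_0$ the estimator computed from $sY_1,\dots,sY_n$ is consistent for $s\tau_0$ and the density of $sZ$, provided (C2) and (C3) hold for these data.*

### 4.3 Examples

Conditions (C1)–(C3) are in force throughout.

**Example 4.1 (exponential law).** For $g_0(z)=\beta e^{-\beta z}$ we have $I=2/(1+\beta)$. By Theorem 4.2, *the estimator is consistent if and only if $\beta\le\sqrt2$.*

The bias need not be small. Take $\beta=2$, as in the first simulation design of FSVK, so that $\rho(g_0)^2=8/9$. By (2.2), any $f\in\mathcal C$ is proportional to $e^{-2z}$ on $(2c,\infty)$. If $M$ is its mass there, the Cauchy–Schwarz inequality gives

$$\rho(f)^2\le\Big\{\sqrt{(1-M)(1-e^{-2c})}+\sqrt{8M/9}\;e^{-c}\Big\}^2\le1-e^{-2c}/9 .$$

On the other hand, the density $\frac12\{g_0+g_0(\cdot-\frac12)\}\in\mathcal C$ has

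$$\rho^2=\tfrac49\big\{1-e^{-3/4}+e^{-3/4}\sqrt{1+e}\big\}^2>0.9196 .$$

Hence $c>0.161$ on $\mathcal M$, and $P(\hat\tau<\tau_0-0.16)\to1$. The bias is at least $32\%$ of the mean inefficiency. This does not contradict the tables of FSVK, which use $m\le4$ for this design and a data-driven window, with $(m,\alpha)$ chosen to minimize the true error.

**Example 4.2 (half-normal law).** For $S(z)=e^{-z^2/(2\sigma^2)}$ on $[0,\infty)$, the integral $I$ increases with $\sigma$ and reaches $2(\sqrt2-1)$ at $\sigma_1\approx0.65$. The estimator is biased downwards for $\sigma<\sigma_1$ and consistent for all large $\sigma$. We check in Appendix A that it is also biased downwards at $\sigma=\sigma_1$. So the shape restriction in Theorem 4.2(ii) cannot simply be dropped.

**Example 4.3 (a correctly specified model).** The density $g_0(z)=(3-z)^2e^{-z}/5$ is the member of the Laguerre family with $m=1$ and $\lambda=-1/2$. We show in Appendix A that the estimator is consistent for every fixed $m\ge1$ when $\alpha\to0$ and $n\alpha\to\infty$, but biased downwards under (C3). Taking $m$ large can thus destroy consistency even when there is no approximation error.

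## 5 A penalty with an equivariant limit

Let $\tilde\lambda$ be defined like $\hat\lambda$, with the penalty $\|\lambda\|^2$ in (3.1) replaced by the fitted mean $a(\lambda)$. Put $\tilde\tau=\overline Y-a(\tilde\lambda)$.

**Theorem 5.1** *Assume (C1)–(C3). Then $\tilde\tau\to_P\tau_0-\inf_{\mathcal C}c$. The limit equals $\tau_0$ if (M) holds, or if $\psi_Z$ has finitely many zeros in $\{\Im t\ge0\}$.*

The limit is the highest boundary compatible with the phase, and it is equivariant under changes of unit. The condition on zeros is that of Lemma 2.1 in FSVK, restricted to a half-plane. It holds for gamma and Laguerre densities. It also holds for truncated normal densities, for which $\psi_Z(t)\sim ig_0(0)/t$ as $|t|\to\infty$ in that half-plane. In particular $\tilde\tau\to_P\tau_0$ in all three examples above.

## 6 Conclusion and further research

When the Laguerre order grows, the ridge penalty does more than stabilize the computation. It decides which boundary is estimated, and it does so by reference to an exponential law of mean one. The decision is correct for densities satisfying (M) when the unit is small, and wrong for every law when mean inefficiency is small relative to the unit.

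Our results concern near-global minimizers and a fixed weight, as in the theory of FSVK. They do not cover the data-driven window of their implementation, or orders growing more slowly than every power of $1/\alpha$. We give no rates of convergence and do not treat the estimator of the error variance. The exact set of scales at which the half-normal law gives consistency remains open. So does the question whether $\rho^*>\rho_\infty$ always holds.

## A Appendix A: Proofs of the main results

We use two classical facts about a non-arithmetic law $\nu$ on $(0,\infty)$ with mean $1/\gamma$ (Feller, 1971, Chapter XI).

- *Blackwell's theorem:* $U([x,x+r])\to\gamma r$ as $x\to\infty$. In particular $\sup_xU([x,x+1])<\infty$.
- *The Choquet–Deny theorem:* a bounded continuous function $h$ on $\mathbb R$ with $h=\nu*h$ is constant.

We write $\check\mu$ for the reflection of a measure $\mu$, and $C,C_1,\dots$ for positive constants.

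**Proof of Lemma 2.2.** Let $\mu'$ satisfy (2.1), and put $N=U*\mu+\check U*\check\mu'$. The masses that $N$ gives to unit intervals are bounded. Since $(\delta_0-\nu)*U=\delta_0$,

$$(\delta_0-\nu)*(\delta_0-\check\nu)*N=(\delta_0-\check\nu)*\mu+(\delta_0-\nu)*\check\mu' .$$

Now $1-\psi_V(t)=-it\psi_Z(t)/\gamma$, so the Fourier transform of the right side is

$$\frac{it}{\gamma}\big\{\psi_\mu(t)\psi_Z(-t)-\psi_{\mu'}(-t)\psi_Z(t)\big\}=0 .$$

Let $h=N*\varphi$ with $\varphi$ continuous and compactly supported. By the Choquet–Deny theorem, $h-\check\nu*h$ is a constant $b$. Then $h-\check\nu^{*j}*h=jb$ for all $j$, so $b=0$ because $h$ is bounded. A second application of the theorem shows that $h$ is constant.

Thus $N$ is a multiple of Lebesgue measure. By Blackwell's theorem and dominated convergence, $N([x,x+1])\to\gamma|\mu|$ as $x\to\infty$, so the multiple is $\gamma|\mu|$. Since $U*\mu\le N$, this gives the bound on $F$. Convolving with $\delta_0-\nu$ gives (2.2).

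If $\mu\in\mathcal C$, take for $\mu'$ the law of $Z'-2c$. Then $\check U*\check\mu'$ has density $\gamma F(2c-\cdot)$, so $F(z)+F(2c-z)=1$. The remaining claims follow because $F$ vanishes on $(-\infty,0)$. □

**Lemma A.1** *Assume (C1). Let $\mu_n$ be probability laws on $[0,\infty)$, let $c_n$ be bounded below, and suppose that*

$$\Delta_n=\int_0^{t_1}\big|\Im\{e^{-ic_nt}\psi_{\mu_n}(t)\psi_Z(-t)\}\big|\,\frac{dt}t\to0 .$$

*Then, along a subsequence, one of the following holds:*

*(a) $\mu_n\to\mu\in\mathcal C$ weakly and $c_n\to c(\mu)$;*

*(b) $\mu_n\to\mu\in\mathcal C_\infty$ vaguely and $c_n\to\infty$.*

**Proof.** Let $Z_n\sim\mu_n$, $Z$ and $\xi$ be independent, where $\psi_\xi(t)=(1-|t|/t_1)_+$. Let $p_n$ be the density of $W_n=Z_n-c_n-Z+\xi$. Fourier inversion gives

$$\sup_x|p_n(x)-p_n(-x)|\le t_1\Delta_n,\qquad\sup_x|P(W_n>x)-P(W_n<-x)|\le2\Delta_n .\tag{A.1}$$

Pass to a subsequence with $c_n\to c\in(-\infty,\infty]$.

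Suppose that $c<\infty$. As $W_n\ge-c_n-Z+\xi$, the left tails of $W_n$ are uniformly small, and by (A.1) so are the right tails. Hence $(\mu_n)$ is tight. If $\mu$ is a weak limit point, then $e^{-ict}\psi_\mu(t)\psi_Z(-t)$ is real on $[-t_1,t_1]$ by Fatou's lemma. Lemma 2.1 gives (a).

Suppose that $c=\infty$. Along a further subsequence, the laws of $Z_n$ and $Z_n-2c_n$ have vague limits $\mu$ and $\mu'$. For each $x$, (A.1) gives

$$P(Z_n\le x)\le P(W_n<0)+P(\xi-Z\ge c_n-x)\le\tfrac12+o(1),$$

so $|\mu|\le1/2$. The density $q$ of $\xi-Z$ is continuous and vanishes at infinity. Therefore $p_n(y-c_n)\to(\mu*q)(y)$ and $p_n(c_n-y)\to(\mu'*q)(-y)$, and these limits are equal by (A.1). Taking Fourier transforms gives (2.1) for $|t|<t_1$, and Lemma 2.1 gives (b). □

**Lemma A.2** *(i) Let $\mu_n$ be probability laws on $[0,\infty)$ converging vaguely to $\mu$, and let $u_n^2\,dz\le\mu_n$. Then $\limsup\langle u_n,\ell_0\rangle\le\rho(\mu)$. If $\mu$ is a probability law with density $f$ and $\langle u_n,\ell_0\rangle\to\rho(f)$, then $u_n^2\to f$ in $L^1$.*

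*(ii) Under (C1), every element of $\mathcal M$ has a density.*

**Proof.** In both parts let $f$ be the density of the absolutely continuous part of $\mu$.

(i) Let $v$ be a weak limit point of $(u_n)$ in $L^2$. For continuous compactly supported $\varphi\ge0$,

$$\int\varphi v^2\le\limsup\int\varphi u_n^2\le\int\varphi\,d\mu .$$

So $v^2\le f$, and $\langle v,\ell_0\rangle\le\rho(\mu)$ with equality only if $v=\sqrt f$. If also $\int f=1$, then $\|v\|=1\ge\|u_n\|$, and the convergence is strong.

(ii) Let $\mu\in\mathcal M$ have singular part $\mu_s$, and let $k$ be the uniform density on $[0,h]$. Then $\mu*k\in\mathcal C$. Since $\mu*k\le1/h$, and by Jensen's inequality,

$$\sqrt{\mu*k}\ge\sqrt{f*k}+\tfrac12\sqrt h\,(\mu_s*k)\ge\sqrt f*k+\tfrac12\sqrt h\,(\mu_s*k).$$

Hence $\rho(\mu*k)\ge e^{-h/2}\{\rho^*+\frac12\sqrt h\int e^{-z/2}d\mu_s\}$. For small $h$ this exceeds $\rho^*$ unless $\mu_s=0$. □

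**Proof of Theorem 3.1.** *Step 1: the sampling error.* On $[-t_0,t_0]$ the function $\psi_\varepsilon$ is real and non-zero, so $T_0=\Im(\psi_Y'/\psi_Y)-E(Y)$ there. On this interval $\hat\psi_Y\to\psi_Y$ uniformly, almost surely. Moreover

$$E|\hat\psi_Y(t)-\psi_Y(t)|^2\le1/n,\qquad E|\hat\psi_Y'(t)-\psi_Y'(t)|^2\le E(Y^2)/n .$$

It follows that $\|\hat T-T_0\|_w^2=O_P(1/n)=o_P(\alpha)$.

Every subsequence thus has a further subsequence along which, almost surely, $\|\hat T-T_0\|_w^2=o(\alpha)$ and $\overline Y\to E(Y)$. It suffices to argue on a sample path with these two properties.

*Step 2: comparison.* Take $\mu\in\mathcal C$ and $h>0$, and let $f$ and $\lambda_m$ be given by Lemma B.1. By (C3), $\|T_{\lambda_m}-T_0\|_w^2=o(\alpha)$. Compare the values of (3.1) at $\hat\lambda$ and at $\lambda_m$, and then let $h\to0$ and $\rho(\mu)\to\rho^*$. This gives

$$\limsup\big\{\alpha^{-1}\|\hat T-T_{\hat\lambda}\|_w^2+\|\hat\lambda\|^2\big\}\le(\rho^*)^{-2}-1 .$$

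In view of (3.2),

$$\|T_{\hat\lambda}-T_0\|_w\to0,\qquad\liminf\langle u_{\hat\lambda},\ell_0\rangle\ge\rho^* .\tag{A.2}$$

*Step 3: compactness.* Put $c_n=a(\hat\lambda)-E(Z)\ge-E(Z)$, so that $\hat\tau=\tau_0-c_n+o(1)$. Write $\psi_{\hat\lambda}=\Pi\chi$, where $\Pi$ is a real polynomial with $\Pi(0)=1$ and $\chi$ has no real zero. On the window, the argument of $e^{-ic_nt}\chi(t)\psi_Z(-t)$ is $\int_0^t(T_{\hat\lambda}-T_0)$. Therefore, for $0\le t\le t_1$,

$$\big|\Im\{e^{-ic_nt}\psi_{\hat\lambda}(t)\psi_Z(-t)\}\big|\le\int_0^t|T_{\hat\lambda}-T_0|\le C\sqrt t\,\|T_{\hat\lambda}-T_0\|_w .\tag{A.3}$$

So Lemma A.1 applies to every subsequence of $(\hat g,c_n)$. By (A.2) and Lemma A.2(i), the limit $\mu$ satisfies $\rho(\mu)\ge\rho^*$.

In case (a) we get $\mu\in\mathcal M$, and Lemma A.2 gives $D_n\to0$ along the subsequence. In case (b) we get $\hat\tau\to-\infty$ and $\rho_\infty\ge\rho^*$. Both assertions follow. □

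**Proof of Corollary 3.2.** The first claim is Theorem 3.1(ii). For the second, Lemmas A.1 and A.2 applied to sequences in $\mathcal M$ show that $\{c(f):f\in\mathcal M\}$ is closed. If this set does not meet $(-\infty,0]$, it lies in $[2b,\infty)$ for some $b>0$. Theorem 3.1(i) then gives $P(\hat\tau\ge\tau_0-b)\to0$. □

**Proof of Theorem 4.1.** We start with (ii). If $Z\equiv0$, the elements of $\mathcal C$ are the laws on an interval $[0,2c]$ that are symmetric around $c$. For such a law, the Cauchy–Schwarz inequality gives

$$\rho(\mu)^2=e^{-c}\Big\{\int_{-c}^c\sqrt{f(c+x)}\cosh(x/2)\,dx\Big\}^2\le e^{-c}(c+\sinh c),$$

with equality for the density proportional to $\cosh^2\{(z-c)/2\}$ on $[0,2c]$.

The bound has derivative $e^{-c}(1+e^{-c}-c)$. So it has a unique maximum, at $c_*$, where its value is $c_*^2/2>0.817$. Thus $\mathcal M$ consists of a single density $f_*$ with $c(f_*)=c_*$, and Theorem 3.1(ii) applies.

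(i) For general $Z$, the convolution of $f_*$ with the law of $Z$ lies in $\mathcal C$. Two applications of Jensen's inequality give

$$\rho^*\ge\rho(f_*)\,E(e^{-Z/2})\ge\rho(f_*)\,e^{-E(Z)/2}.\tag{A.4}$$

If $E(Z)\le1/5$, then $(\rho^*)^2>0.66>1/2$, so $D_n\to_P0$. An element of $\mathcal C$ with $c\le0$ has mean at most $1/5$, so that

$$\rho(\mu)^2\le\int(z+0.1)\,\mu(dz)\int_0^\infty\frac{e^{-z}}{z+0.1}\,dz\le0.3\times2.02<0.61 .$$

Such an element is not in $\mathcal M$, and Corollary 3.2 applies.

(iii) Take laws $Z^{(j)}$ with $E(Z^{(j)})\to0$, and corresponding maximizers $f_j$ with shifts $c_j\ge-E(Z^{(j)})$. Since $e^{-ic_jt}\psi_{f_j}(t)\psi_{Z^{(j)}}(-t)$ is real,

$$|\Im\{e^{-ic_jt}\psi_{f_j}(t)\}|\le|1-\psi_{Z^{(j)}}(-t)|\le|t|\,E(Z^{(j)}).$$

So Lemma A.1 applies with $Z\equiv0$. By (A.4) and Lemma A.2, every limit has affinity at least $\rho(f_*)>2^{-1/2}$. Hence case (a) holds, the limit is $f_*$, and $c_j\to c_*$. □

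**Proof of Theorem 4.2.** (i) Let $f_c=\frac12\{g_0+g_0(\cdot-2c)\}\in\mathcal C$. On $[0,2c)$ we have $\sqrt{f_c}=\sqrt{g_0/2}$. On $[2c,\infty)$, concavity gives $\sqrt{f_c}\ge\frac12\{\sqrt{g_0}+\sqrt{g_0(\cdot-2c)}\}$. Therefore

$$\rho(f_c)-\rho(g_0)\ge\frac{\sqrt2-1}2\int_0^{2c}\sqrt{g_0(z)}\,e^{-z/2}dz-\frac{1-e^{-c}}2\rho(g_0).\tag{A.5}$$

As $c\downarrow0$, the right side equals $c\sqrt\gamma\,(\sqrt2-1-I/2)+o(c)$. If $I<2(\sqrt2-1)$, it follows that $g_0\notin\mathcal M$. By Lemma 2.2 every other element of $\mathcal C$ has $c>0$, so Corollary 3.2 applies. The last claim follows from $I\le\gamma^{-1/2}$.

(ii) By (i), only sufficiency remains. In both cases $S>0$. Put $k(z)=e^{-z/2}/\sqrt{S(z)}$ for $z\ge0$, so that

$$\int_0^\infty S(z)k(z)\,dz=\int_0^\infty\frac{e^{-z}}{k(z)}\,dz=I .$$

*First case: $e^zg_0(z)$ is non-decreasing.* Then $k$ is non-increasing. For $\mu\in\mathcal C\cup\mathcal C_\infty$, (2.2) gives

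$$\int_0^xf=\gamma\int_0^xF(y)S(x-y)\,dy\le\gamma|\mu|\int_0^xS\qquad\text{for all }x>0 .$$

Hence $\int fk\le\gamma|\mu|I$, and

$$\rho(\mu)^2\le\int_0^\infty fk\int_0^\infty\frac{e^{-z}}{k}\le|\mu|\,\rho(g_0)^2 .$$

Equality requires $f$ to be proportional to $S$. Thus $\mathcal M=\{g_0\}$ and $\rho_\infty\le\rho(g_0)/\sqrt2$.

*Second case: $e^zg_0(z)$ is non-increasing and $g_0$ is log-convex.* Now $k$ is non-decreasing, $S$ is locally absolutely continuous, $-S'\ge S$, and $S(x+y)\ge S(x)S(y)$ for $x,y\ge0$. Integration by parts gives

$$E\,k(V)=-2\int_0^\infty(\sqrt S)'(z)\,e^{-z/2}dz=2-I .$$

Assume that $I\ge2(\sqrt2-1)$, and put

$$p=\frac{3I-2}2>0,\qquad q=\frac{2+I}4,\qquad\text{so that}\qquad I-\frac p2=q,\qquad 2-I+p=2q .$$

Extend $k$ to the negative axis by $k(-y)=2q+py$ for $y>0$. We claim that

$$k(-y)-E\,k(V-y)\le p\qquad\text{for all }y>0 .\tag{A.6}$$

Indeed, the left side equals

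$$2qS(y)+p\,E\min(V,y)-E\{k(V-y);V>y\}.$$

Given $V>y$, the variable $V-y$ is stochastically larger than $V$. So the last expectation is at least $(2-I)S(y)$, and it is finite because it is at most $E\,k(V)$. Also $E\min(V,y)=\int_0^yS\le1-S(y)$. The left side of (A.6) is therefore at most $pS(y)+p\{1-S(y)\}=p$.

Now let $f\in\mathcal C$ with $L=2c(f)>0$, and write $F=F_1+1_{(L,\infty)}$. By Lemma 2.2, $F_1\ge0$ is carried by $[0,L]$ and has integral $L/2$, and

$$f/\gamma=S(\cdot-L)1_{(L,\infty)}+F_1-\nu*F_1 .$$

By (A.6),

$$\frac1\gamma\int_0^\infty f(z)k(z-L)\,dz=I+\int_0^LF_1(z)\{k(z-L)-E\,k(z-L+V)\}\,dz\le I+\frac{pL}2 .$$

The Cauchy–Schwarz inequality with the weight $k(\cdot-L)$ yields

$$\frac{\rho(f)^2}\gamma\le\Big(I+\frac{pL}2\Big)e^{-L}\Big\{I+\int_0^L\frac{e^y}{2q+py}\,dy\Big\}.$$

To obtain $\rho(f)^2<\gamma I^2=\rho(g_0)^2$, it is thus enough to show that

$$I+\int_0^L\frac{e^y}{2q+py}\,dy<\frac{I^2e^L}{I+pL/2}\qquad\text{for all }L>0 .\tag{A.7}$$

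The two sides agree at $L=0$. With $x=pL/2$, their derivatives in $L$ are

$$\frac{e^L}{2(q+x)}\qquad\text{and}\qquad\frac{I^2e^L(q+x)}{(I+x)^2}.$$

The first is smaller exactly when $I+x<\sqrt2\,I(q+x)$. This holds for every $x>0$, because $I\ge2(\sqrt2-1)$ is equivalent to $\sqrt2\,q\ge1$ and implies $\sqrt2\,I>1$. So (A.7) holds, and $\mathcal M=\{g_0\}$.

Finally, $1/\gamma=\int_0^\infty S\le1$, so $\rho(g_0)\ge I>2^{-1/2}\ge\rho_\infty$. In both cases Corollary 3.2 gives consistency. □

**Proof of Theorem 4.3.** The class $\mathcal C$ for $sZ$ consists of the densities $f(\cdot/s)/s$ with $f$ in the class for $Z$. Such a density has affinity $\sqrt s\int\sqrt f\,e^{-bz}dz$, where $b=s/2$.

By (2.2), the value of $\rho_\infty$ for $sZ$ is at most $\sqrt{2\gamma/s}$. The affinity of the true density is asymptotic to $2\sqrt{\gamma/s}$ as $s\to\infty$, and so exceeds $\rho_\infty$ for large $s$. By Corollary 3.2 it remains to find $b_0$ such that

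$$\int_0^\infty\big(\sqrt{\bar f}-\sqrt S\big)e^{-bz}dz<0,\qquad\bar f=f/\gamma,\tag{A.8}$$

for all $b\ge b_0$ and all $f\in\mathcal C$ with $c=c(f)>0$. The constants below depend on $g_0$ only.

Since $\nu$ is not a point mass, we can choose $0<r_0<r<R$ with $\nu([r_0,r])>0$ and $S(R)>0$. Let $H=1_{[0,\infty)}-F\ge0$. On $[0,\infty)$ we have $H(z)=F(2c-z)$ and $\bar f=S-H+\nu*H$.

*Step 1: a lower bound on $H$ near the origin.* Let $x\ge0$. A random walk started at $0$ whose first $\lfloor x/r_0\rfloor+1$ steps lie in $[r_0,r]$ visits $[x-r,x]$. So $U([x-r,x])$ is bounded away from zero on bounded sets of $x\ge0$, and by Blackwell's theorem on all of $[0,\infty)$. As $F=U*\bar f$,

$$\int_0^rH=\int_{2c-r}^{2c}F\ge C_1\int_0^{2c}\bar f,\qquad c=\int_0^{2c}F\le U([0,2c])\int_0^{2c}\bar f\le C_2(1+c)\int_0^{2c}\bar f .$$

Hence $\int_0^rH\ge C_3\,c/(1+c)$.

*Step 2: the loss on $[0,R]$.* On this interval,

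$$\sqrt{\bar f}-\sqrt S\le\frac{\bar f-S}{2\sqrt S}\le\frac12\big\{S(R)^{-1/2}\,\nu*H-H\big\}.$$

Also $\int_0^R(\nu*H)e^{-bz}dz\le E(e^{-bV})\int_0^RHe^{-bz}dz$. Take $b$ so large that $E(e^{-bV})\le\frac12\sqrt{S(R)}$. Then

$$\int_0^R\big(\sqrt{\bar f}-\sqrt S\big)e^{-bz}dz\le-\frac14\int_0^RHe^{-bz}dz\le-\frac{C_3}4\,e^{-br}\frac c{1+c}.$$

*Step 3: the gain on $[R,\infty)$.* Since $1_{(2c,\infty)}\le F\le1$, (2.2) gives $\bar f(z)\le S(z-2c)$ almost everywhere. The function $\sqrt{S(\cdot-2c)}-\sqrt S$ takes values in $[0,1]$ and has integral $2c$ over $\mathbb R$. For $b\ge1$, therefore,

$$\int_R^\infty\big(\sqrt{\bar f}-\sqrt S\big)e^{-bz}dz\le e^{-bR}\min(2c,1)\le3e^{-bR}\frac c{1+c}.$$

As $R>r$, Steps 2 and 3 give (A.8) for all large $b$, uniformly in $f$. □

**Details for Example 4.2.** At $\sigma=\sigma_1$, the integral in (A.5) equals $2\sqrt\gamma(1-e^{-c})+O(c^3)$, and $\rho(g_0)=2(\sqrt2-1)\sqrt\gamma$. The right side of (A.5) is then $O(c^3)$.

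For $x,y\in(0,1]$ we have $\sqrt{(x^2+y^2)/2}-(x+y)/2\ge(x-y)^2/8$. Applied on $[1,2]$, this shows that the concavity step leading to (A.5) discarded at least $Cc^2$. So $\rho(f_c)>\rho(g_0)$ for small $c$, and we conclude as in Theorem 4.2(i). □

**Details for Example 4.3.** With $x=1-it$ we have $\psi_Z(t)=(9x^2-6x+2)/(5x^3)$, which vanishes only at $x=(1\pm i)/3$. So $|\psi_Z(t)|\ge C/(1+|t|)$ for $\Im t\ge0$.

Let $\mu\in\mathcal C$ have $c\le0$. The function $r(t)=e^{-ict}\psi_\mu(t)/\psi_Z(t)$ is analytic and $O(1+|t|)$ in the upper half-plane, and it is real and even on the real axis. By reflection and Liouville's theorem, $r\equiv1$. Then $\mu$ is the law of $Z+c$, which forces $c=0$. So $g_0$ is the only element of $\mathcal C$ with $c\le0$.

The derivation of (A.5) does not use monotonicity, and $g_0(0)=9/5>(3+2\sqrt2)/4$. Hence $g_0\notin\mathcal M$, and the estimator is biased downwards under (C3).

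For fixed $m$, compare (3.1) at $\hat\lambda$ and at the true parameter, on a sample path as in Step 1 of the proof of Theorem 3.1. This shows that $\hat\lambda$ is bounded and that $\|T_{\hat\lambda}-T_0\|_w\to0$. By (A.3) and Lemma A.1, every limit point $\lambda$ has $g_\lambda\in\mathcal C$. Then

$$e^{2ict}=\frac{\psi_\lambda(t)\psi_Z(-t)}{\psi_\lambda(-t)\psi_Z(t)}$$

is rational, so $c=0$ and $g_\lambda=g_0$. This proves consistency. □

**Proof of Theorem 5.1.** Let $c_0=\inf_{\mathcal C}c\in[-E(Z),0]$. We argue on a sample path as in Step 1 of the proof of Theorem 3.1. Comparison with the vectors $\lambda_m$ of Lemma B.1 gives

$$\|T_{\tilde\lambda}-T_0\|_w\to0,\qquad\limsup\{a(\tilde\lambda)-E(Z)\}\le c_0 .$$

By (A.3) and Lemma A.1, every limit point of $a(\tilde\lambda)-E(Z)$ equals $c(\mu)$ for some $\mu\in\mathcal C$, and so is at least $c_0$. Hence $\tilde\tau\to_P\tau_0-c_0$. Under (M), $c_0=0$ by Lemma 2.2.

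Suppose now that $\psi_Z$ has finitely many zeros in $\{\Im t\ge0\}$, and that some $\mu\in\mathcal C$ has $c<0$. Let $Q\not\equiv0$ be a real polynomial vanishing at these zeros with at least the same multiplicities, and put

$$G(t)=Q(t)\,e^{-ict}\psi_\mu(t)/\psi_Z(t).$$

This function is analytic in the upper half-plane, continuous on its closure and real on the real axis. It therefore extends by reflection to an entire function.

Krein's theorem states that an entire function which is a quotient of bounded analytic functions in each of the upper and lower half-planes has exponential type (Rosenblum and Rovnyak, 1994, Chapter 6). It applies to $G$. For $y>0$ and any $\eta>0$ we have $\psi_Z(iy)\ge e^{-\eta y}P(Z\le\eta)$, where $P(Z\le\eta)>0$ by (C1). Hence $|G(\pm iy)|=O(e^{cy/2})$ as $y\to\infty$.

The Fourier transform of $y\mapsto G(iy)$ is then analytic in a strip around the real axis. By the Paley–Wiener theorem it also has compact support. So $G\equiv0$, which is false because $G(t)/Q(t)\to1$ as $t\to0$. Thus $c_0=0$. □

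## B Appendix B: Laguerre approximation with a prescribed phase

Approximating a density in $L^1$ does not control $T_\lambda$. If the characteristic function of the target has a real zero in the window, a small perturbation can move that zero off the axis and create a spike in the derivative of the phase. The construction below keeps such zeros in place.

**Lemma B.1** *Assume (C1) and (C2). Let $\mu\in\mathcal C$ and $h>0$. There is a density $f\in\mathcal C$ with $c(f)=c(\mu)+h/2$ and $\rho(f)\ge e^{-h/2}\rho(\mu)$, and there are vectors $\lambda_m\in\mathbb R^m$, such that as $m\to\infty$*

$$1+\|\lambda_m\|^2\to\rho(f)^{-2},\qquad a(\lambda_m)\to E(Z)+c(f),\qquad\|T_{\lambda_m}-T_0\|_w=O(m^{-N})\ \text{ for every }N .$$

**Proof.** Call a sequence *negligible* if it is $O(m^{-N})$ for every $N$.

*Step 1: a smooth square root.* Let $k$ be the density on $(0,h)$ proportional to $\exp[-1/\{z(h-z)\}]$, and let $f=\mu*k$. Then $f\in\mathcal C$, with the stated shift and, by Jensen's inequality, the stated affinity. The function $f$ is smooth and bounded on $\mathbb R$, vanishes on $(-\infty,0]$, and decays exponentially by Lemma 2.1.

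For each $j\ge1$ and $\eta\in(0,1)$ we have $|k^{(j)}|\le Ck^{1-\eta}$. Jensen's inequality then gives $|f^{(j)}|\le Cf^{1-\eta}$. For $\zeta>0$, the $j$-th derivative of $\sqrt{f+\zeta}$ is a linear combination of terms

$$(f+\zeta)^{1/2-l}f^{(j_1)}\cdots f^{(j_l)},\qquad1\le l\le j,\quad j_1,\dots,j_l\ge1 .$$

With $\eta=1/(4j)$, each term is bounded by $Cf^{1/4}$, uniformly in $\zeta$. Letting $\zeta\downarrow0$ and using the Arzelà–Ascoli theorem, we find that $u=\sqrt f$ is smooth and that all its derivatives decay exponentially.

*Step 2: truncation.* The differential equation and the recurrence of the Laguerre polynomials (Szegő, 1975, Chapter V) read

$$\mathcal L\ell_j=(j+\tfrac12)\ell_j,\qquad z\ell_j=(j+1)\ell_{j+1}+(2j+1)\ell_j+j\ell_{j-1},$$

where $\mathcal Lv=-(zv')'+zv/4$. Integration by parts gives

$$\langle u,\ell_j\rangle=(j+\tfrac12)^{-N}\langle\mathcal L^Nu,\ell_j\rangle=O(j^{-N}),$$

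and the recurrence gives $\|z^l\ell_j\|\le C_l(j+1)^l$. So $u_m=\sum_{j\le m}\langle u,\ell_j\rangle\ell_j$ is such that $\|z^l(u_m-u)\|$ is negligible for every $l\ge0$.

*Step 3: restoring the zeros.* The function $\psi_f$ is analytic near the real axis. Let $s_1,\dots,s_J$ be its zeros in $(0,t_0]$, with multiplicities $n_1,\dots,n_J$. If there are none, put $\tilde u_m=u_m$ and go to Step 4.

Let $\varphi_1,\dots,\varphi_d$ be the functions $z^l\cos(s_jz)$ and $z^l\sin(s_jz)$ with $0\le l<n_j$. Then $\int u^2\varphi_i=0$ for all $i$. The functions $u\varphi_i$ are linearly independent in $L^2$, since $u>0$ on an interval. Hence there are finite linear combinations $e_1,\dots,e_d$ of the $\ell_j$ with $2\langle u\varphi_i,e_j\rangle=\delta_{ij}$.

Define $\Phi_m:\mathbb R^d\to\mathbb R^d$ by

$$\Phi_m(x)_i=\int_0^\infty\Big(u_m+\sum_{j=1}^dx_je_j\Big)^2\varphi_i .$$

By Step 2, $\Phi_m(0)$ is negligible, and the Jacobian of $\Phi_m$ at $x$ is $\mathrm{Id}+o(1)+O(|x|)$. For large $m$, the map $x\mapsto x-\Phi_m(x)$ is therefore a $\frac12$-contraction of the closed ball of radius $2|\Phi_m(0)|$ into itself. Its fixed point $x^{(m)}$ is negligible and satisfies $\Phi_m(x^{(m)})=0$.

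Put $\tilde u_m=u_m+\sum_jx^{(m)}_je_j$. For large $m$ this function lies in the span of $\ell_0,\dots,\ell_m$.

*Step 4: convergence of the phase.* Let $\chi_m(t)=\int\tilde u_m^2e^{itz}dz$. Every derivative of $\chi_m-\psi_f$ is negligible in the supremum norm, and both $\chi_m$ and $\psi_f$ vanish at $\pm s_j$ to order at least $n_j$. Let $\Pi(t)=\prod_j(t^2-s_j^2)^{n_j}$.

Division by $t-s$ is a bounded map from the functions in $C^{l+1}[-t_0,t_0]$ vanishing at $s$ into $C^l[-t_0,t_0]$. Hence $(\chi_m-\psi_f)/\Pi$ is negligible in $C^1[-t_0,t_0]$. The function $\psi_f/\Pi$ has no zero on this interval, and a real factor does not change the imaginary part of a logarithmic derivative. It follows that

$$\Im(\chi_m'/\chi_m)-\Im(\psi_f'/\psi_f)$$

is negligible, uniformly on the window minus the points $\pm s_j$. Because $f\in\mathcal C$, we have $\Im(\psi_f'/\psi_f)=T_0+E(Z)+c(f)$ on that set.

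Finally, $\langle\tilde u_m,\ell_0\rangle\to\rho(f)>0$ and $\|\tilde u_m\|\to1$. For large $m$ define $\lambda_m$ by

$$(\lambda_m)_j=\langle\tilde u_m,\ell_j\rangle/\langle\tilde u_m,\ell_0\rangle,\qquad j=1,\dots,m .$$

Then $u_{\lambda_m}=\tilde u_m/\|\tilde u_m\|$, and the first limit follows from (3.2). Evaluating the phase derivative at $t=0$ shows that $a(\lambda_m)-E(Z)-c(f)$ is negligible. Subtracting this value shows that $\|T_{\lambda_m}-T_0\|_w$ is negligible as well. □
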